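\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amsfonts,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vp}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Stable phase retrieval on islands and perturbations of windows.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the frame coefficients of a signal are concentrated on separated islands, their magnitudes can stably determine the signal only up to a separate phase on each island. We prove that stability of this kind survives localized perturbations of the frame. The admissible size of the perturbation does not depend on the dimension of the Hilbert space, the number of islands, or the stability constant of the signal. We apply this to the short-time Fourier transform on $L_2(\R^d)$ and show that for a generic window, islands are the only source of instability. For signals with moderate spectrograms, the optimal Lipschitz constant in $L_2$ is comparable to a Poincar\'e constant, and this holds for an open dense set of windows and all sufficiently fine sampling lattices. For the Gaussian window we find the sharp exponent for the size of the perturbation.
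\end{abstract}

\maketitle

\section{Introduction}

A continuous frame of a Hilbert space $H$ is a family $(x_t)_{t\in\Omega}$ whose analysis operator $\Theta f=(\langle f,x_t\rangle)_{t\in\Omega}$ is an isomorphic embedding of $H$ into $L_2(\Omega)$. In ptychography and audio processing only $|\Theta f|$ is available, and phase retrieval is the task of recovering $f$ from it up to a unimodular scalar. The frame does {\em $C$-stable phase retrieval} if
\begin{equation}\label{E:stable}
\min_{|\lambda|=1}\|f-\lambda h\|\leq C\big\||\Theta f|-|\Theta h|\big\|\qquad\textrm{for all }f,h\in H.
\end{equation}
Sampling and calibration errors mean that a device never uses exactly the frame in the model. Alharbi, Freeman, Ghoreishi, Lois, and Sebastian showed that \eqref{E:stable} tolerates such errors, with bounds which are free of the dimension.

\begin{thm}[\cite{AFGLS}]\label{T:old}
Let $(x_j)_{j\in J}$ be a frame of a finite dimensional Hilbert space which has upper frame bound $B$ and does $C$-stable phase retrieval. If $\sum\|x_j-y_j\|^2<\vp<2^{-4}C^{-4}B^{-1}$, then $(y_j)_{j\in J}$ does $C(1-4C^2\sqrt{\vp B})^{-1/2}$-stable phase retrieval.
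\end{thm}

In infinite dimensions \eqref{E:stable} always fails \cite{AG}\cite{CCD}. If $\Theta f$ and $\Theta h$ essentially live on separated islands, then $f+h$ and $f-h$ have almost the same magnitudes. One therefore asks for recovery up to a separate phase on each island \cite{ADGY}\cite{CDDL}\cite{GR1}. The effect of perturbations on this kind of stability is posed as an open problem in \cite{AFGLS}, and it is the subject of this paper.

The central example is the short-time Fourier transform with window $g\in L_2(\R^d)$,
$$V_gf(z)=\langle f,\pi(z)g\rangle,\qquad \pi(z)g(t)=e^{2\pi i\omega\cdot t}g(t-x),\qquad z=(x,\omega)\in\R^{2d}.$$
For the Gaussian window $\varphi(t)=2^{d/4}e^{-\pi t\cdot t}$, Grohs and Rathmair proved that islands are the only source of instability. They bound the stability constant at $f$ in terms of a Cheeger constant of $|V_\varphi f|$, with the data measured in a weighted Sobolev norm \cite{GR1}\cite{GR2}, and they later obtained H\"older estimates with the data measured in $L_2$ \cite{GR3}. Rathmair treated a few other explicit windows \cite{R}; see also \cite{APTW}. Lipschitz stability in $L_2$ was recently proved at the Gaussian signal, with an extension to Hermite windows and finite Hermite sums \cite{BDPTR}. These arguments use exact structure of the window, which a perturbation destroys. There is also a real obstruction. Sampling on a fine lattice is a small perturbation, and yet no window and no lattice give uniqueness on all of $L_2(\R)$ \cite{AW}\cite{GL}.

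To state our results, let $N=2d$. We write $|z|$ for the maximum norm and $|z|_2$ for the Euclidean norm. Fix the submultiplicative weights
\begin{equation}\label{E:weights}
v(z)=e^{a|z|}(1+|z|)^b,\qquad w(z)=(1+|z|)^{N+2}v(z),
\end{equation}
where $a,b\geq0$ and either $a>0$ or $b>N/2$. Our windows belong to the Banach space $\cW$ of all $g\in L_2(\R^d)$ with $\|g\|_\cW=\int|V_\varphi g|\,w<\infty$, which is the modulation space $M^1_w$. A {\em polynomial window} is a nonzero polynomial times $\varphi$.

For $k\in\Z^N$, let $f_k$ be the restriction of $V_\varphi f$ to the cube $Q_k=k+[-\frac12,\frac12)^N$, so that $\|f\|^2=\sum\|f_k\|^2$. We call $k$ and $l$ neighbors, and write $k\sim l$, if $|k-l|=1$. For $A\subseteq\Z^N$ let $\mu_f(A)=\sum_{k\in A}\|f_k\|^2$, and let $\partial A$ consist of the points of $A$ with a neighbor in $A^c$ and the points of $A^c$ with a neighbor in $A$. Our first theorem says that the principle of Grohs and Rathmair holds for a generic window.

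\begin{thm}\label{T:generic}
There is a dense $G_\delta$ set $\cG\subseteq\cW$, containing all polynomial windows, such that the following are equivalent for every $g\in\cG$ and every sequence $(f^n)$ of unit vectors in $L_2(\R^d)$.
\begin{enumerate}
\item There are $h^n\in L_2(\R^d)$ with
$$\big\||V_gf^n|-|V_gh^n|\big\|_{L_2}\to0\quad\textrm{and}\quad\liminf_n\min_{|\lambda|=1}\|f^n-\lambda h^n\|>0.$$
\item There are $A_n\subseteq\Z^N$ with $\mu_{f^n}(\partial A_n)\to0$ and $\liminf_n\mu_{f^n}(A_n)\mu_{f^n}(A_n^c)>0$.
\end{enumerate}
\end{thm}

We deduce this from a perturbation theorem. Let $P_kf=(f_l)_{|l-k|\leq1}$ be the part of $f$ on the patch around $k$. We compare two signals by allowing a different phase on each patch:
\begin{equation}\label{E:D}
D(f,h)=\Big(\sum_{k\in\Z^N}\min_{|\lambda|=1}\|P_k(f-\lambda h)\|^2\Big)^{1/2}.
\end{equation}
This ignores the relative phases of separated islands without requiring us to specify the islands. For $0<\tau\leq1$ we also put
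\begin{equation}\label{E:rho}
\rho^v_k(f)=\sup_{l\in\Z^N}\frac{\|f_l\|}{v(k-l)},\qquad E_\tau(f)=\Big(\sum_{k\in\Z^N}\big(\tau\rho_k^v(f)-\|f_k\|\big)_+^2\Big)^{1/2},
\end{equation}
and we define $\rho^w_k\leq\rho_k^v$ in the same way. Thus $\rho^v(f)$ is an envelope of $f$, and $E_\tau(f)$ measures the valleys where $f$ falls below $\tau$ times its envelope. With $C_v^2=\sum_kv(k)^{-2}$ we have
\begin{equation}\label{E:small}
\Big(\sum_k\rho_k^v(f)^2\Big)^{1/2}\leq C_v\|f\|\qquad\textrm{and hence}\qquad E_\tau(f)\leq C_v\tau\|f\|.
\end{equation}
We call $f$ {\em $\tau$-moderate} if $E_\tau(f)=0$, that is, if $\|f_l\|\leq\tau^{-1}v(k-l)\|f_k\|$ for all $k,l$. For small $\tau$, every $f$ is within distance $C\tau\|f\|$ of a $\tau$-moderate signal (Lemma \ref{L:fill}).

\begin{thm}\label{T:window}
Let $0<\tau\leq1$. There is an open dense set $\cG_\tau\subseteq\cW$, containing all polynomial windows, such that each $g\in\cG_\tau$ has constants $\vp,C>0$ with the following property. If $(g_z)_{z\in\R^N}$ is a measurable family with $\|g_z-g\|_\cW\leq\vp$ for all $z$, and $\Psi f(z)=\langle f,\pi(z)g_z\rangle$, then for all $f,h\in L_2(\R^d)$,
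$$D(f,h)\leq C\big\||\Psi f|-|\Psi h|\big\|_{L_2}+3E_\tau(f)\quad\textrm{and}\quad\big\||\Psi f|-|\Psi h|\big\|_{L_2}\leq CD(f,h)+E_\tau(f).$$
\end{thm}

As the window may vary with $z$, this includes sampling. Let $z'$ be a point of $\eta\Z^N$ nearest to $z$, and let $g_z=\pi(z'-z)g$. The hypothesis holds for all small $\eta$, and
$$\big\||\Psi f|-|\Psi h|\big\|_{L_2}^2=\eta^N\sum_{z\in\eta\Z^N}\big||V_gf(z)|-|V_gh(z)|\big|^2.$$
Irregular sampling sets are handled in the same way.

For moderate signals there is no error term, and we can identify the optimal stability constant for any choice of islands. Let $\cA$ be a family of disjoint subsets of $\Z^N$. For bounded $u:\Z^N\to\C$ let
\begin{gather*}
D_\cA(f,h)^2=\sum_{A\in\cA}\min_{|\lambda|=1}\sum_{k\in A}\|f_k-\lambda h_k\|^2,\\
\Var_\cA(u)=\sum_{A\in\cA}\min_{c\in\C}\sum_{k\in A}\|f_k\|^2|u_k-c|^2,\qquad \cE(u)=\sum_k\sum_{l\sim k}\|f_k\|^2|u_k-u_l|^2.
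\end{gather*}
The {\em Poincar\'e constant} $\cP(f,\cA)\in[0,\infty]$ is the least $\cP$ such that $\Var_\cA(u)\leq\cP^2\cE(u)$ for all such $u$. The choice $\cA=\{\Z^N\}$ gives $D_\cA(f,h)=\min_{|\lambda|=1}\|f-\lambda h\|$.

\begin{cor}\label{C:poincare}
Let $\tau$, $g$, and $\Psi$ be as in Theorem \ref{T:window}, and let $f$ be $\tau$-moderate. Then $|\Psi f|$ determines $f$ in $L_2(\R^d)$ up to a unimodular scalar. Furthermore, if $S(f,\cA)\in[0,\infty]$ is the least $S$ such that $D_\cA(f,h)\leq S\||\Psi f|-|\Psi h|\|_{L_2}$ for all $h\in L_2(\R^d)$, then
$$C^{-1}\big(1+\cP(f,\cA)\big)\leq1+S(f,\cA)\leq C\big(1+\cP(f,\cA)\big),$$
where $C$ does not depend on $f$, $\cA$, or the family $(g_z)$.
\end{cor}

In Theorem \ref{T:old} the admissible perturbation shrinks as the stability constant grows. Here a single $\vp$ works for signals with arbitrarily large stability constants (Example \ref{X:two}). What governs $\vp$ is the depth $\tau$ of the valleys, and for the Gaussian we determine the dependence. We call a linear map $\Psi$ an {\em $\vp$-perturbation} of $\Theta$ if $\|\Psi f-\Theta f\|_{L_2(Q_k)}\leq\vp\rho_k^w(f)$ for all $f$ and $k$.

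\begin{thm}\label{T:gauss}
For each $0<\theta<1$ there are $c_\theta,C_\theta>0$ such that the following hold.
\begin{enumerate}
\item Let $0<\tau\leq1$. Let $\nu$ be Lebesgue measure, or $\eta^N$ times counting measure on $\eta\Z^N$ where $\eta\leq c_\theta/\log(2/\tau)$. Every $c_\theta\tau^{1+\theta}$-perturbation $\Psi$ of $V_\varphi:L_2(\R^d)\to L_2(\nu)$ satisfies
$$D(f,h)\leq C_\theta\tau^{-\theta}\big\||\Psi f|-|\Psi h|\big\|_{L_2(\nu)}+3E_\tau(f)\qquad\textrm{for all }f,h\in L_2(\R^d).$$
\item If $0<\tau\leq c_\theta$, then there are a $\tau$-moderate $f$ and a $\tau^{1-\theta}$-perturbation $\Psi$ of $V_\varphi$ such that $|\Psi f|$ does not determine $f$ up to a unimodular scalar.
\item If $f\neq0$ and $\inf_k\|f_k\|/\rho_k^w(f)=0$, then for every $\vp>0$ there is an $\vp$-perturbation $\Psi$ of $V_\varphi$ such that $|\Psi f|$ does not determine $f$ up to a unimodular scalar.
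\end{enumerate}
\end{thm}

Parts (2) and (3) refer to Lebesgue measure. By (3), moderateness is necessary for robust recovery, up to the polynomial factor between $v$ and $w$.

In Section \ref{S:P} we prove a perturbation theorem for general frames which are locally stable up to a small error. We use the rescaling behind the reduction to orthogonal pairs in \cite{AAFG}, which is also the key tool for Theorem \ref{T:old}. Choosing a phase on each patch and comparing neighbors comes from \cite{CDDL} and \cite{GR3}. The new step is that the rescaling makes the local errors, including those caused by the perturbation, small enough to be absorbed into $D(f,h)$. In Section \ref{S:W} we show that every polynomial window is locally stable, by proving a uniqueness theorem for signals of exponential growth. In Section \ref{S:C} we compare $D$ with the other measures of stability and give the examples.

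Our results have two limitations. For windows other than $\varphi$ the constants come from compactness, so we cannot decide whether a given non-polynomial window belongs to $\cG$. Also, finite Hermite sums are not moderate, so Corollary \ref{C:poincare} does not contain the results of \cite{BDPTR} or \cite{GR1}. By Theorem \ref{T:gauss}(3), uniqueness at such signals does not survive perturbations of $V_\varphi$.

\section{Perturbations of locally stable frames}\label{S:P}

In this section $N\geq1$ is arbitrary and the scalars are real or complex. Let $H$ be a closed subspace of an $\ell_2$-sum of Hilbert spaces indexed by $\Z^N$, and write $f=(f_k)_{k\in\Z^N}$ for $f\in H$. The definition of $P_k$ and \eqref{E:weights}--\eqref{E:small} make sense in this setting, and $\rho_k^v$ and $\rho_k^w$ are norms on $H$. Let $\Omega$ be a measure space partitioned into sets $(\Omega_k)_{k\in\Z^N}$. For a linear map $\Theta:H\to L_2(\Omega)$, let $\Theta_kf$ be the restriction of $\Theta f$ to $\Omega_k$. As before, $\Psi$ is an $\vp$-perturbation of $\Theta$ if $\|\Psi_kf-\Theta_kf\|\leq\vp\rho_k^w(f)$ for all $f$ and $k$.

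For vectors $x,y$ in a Hilbert space, let $[x,y]$ be the trace norm of $xx^*-yy^*$. This is the quantity used by Balan \cite{B} to measure stability. Computing the two eigenvalues gives
\begin{equation}\label{E:bracket}
[x,y]=\big((\|x\|^2+\|y\|^2)^2-4|\langle x,y\rangle|^2\big)^{1/2}=\min_{|\lambda|=1}\|x-\lambda y\|\cdot\max_{|\lambda|=1}\|x-\lambda y\|.
\end{equation}

\begin{defn}
We say that $\Theta$ has {\em local bound} $B$ if $\|\Theta_kf\|\leq B\|P_kf\|$ for all $f$ and $k$. We say that $\Theta$ is {\em $(K,\delta)$-locally stable} if for all $f,h\in H$ and all $k\in\Z^N$,
\begin{equation}\label{E:LS}
[P_kf,P_kh]\leq K\big\||\Theta_kf|^2-|\Theta_kh|^2\big\|_{L_1}+\delta\big(\rho_k^w(f)^2+\rho_k^w(h)^2\big).
\end{equation}
\end{defn}

For example, suppose that $\Theta$ has a local bound and each $\Theta_k$ does $C$-stable phase retrieval on $P_kH$, which is the kind of hypothesis made in \cite{CDDL}. Then $\Theta$ is $(C^2,0)$-locally stable. Indeed, by the spectral theorem it suffices to check \eqref{E:LS} when $P_kf\perp P_kh$, and then it follows from $|s-t|^2\leq|s^2-t^2|$ for $s,t\geq0$. For the short-time Fourier transform we will work with $\delta>0$.

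The error in \eqref{E:LS} does not become small when $h$ approaches $f$. Our first lemma shows that it can be replaced with one that does.

\begin{lem}\label{L:scale}
Let $\Theta$ be $(K,\delta)$-locally stable, let $f,h\in H$, and put $x=f+h$ and $y=f-h$. Then
$$[P_kf,P_kh]\leq K\big\|\re(\Theta_kx\,\overline{\Theta_ky})\big\|_{L_1}+2\delta\rho_k^w(x)\rho_k^w(y).$$
\end{lem}
\begin{proof}
For $t>0$ let $f'=(tx+t^{-1}y)/2$ and $h'=(tx-t^{-1}y)/2$. The operator $f'f'^*-h'h'^*=(xy^*+yx^*)/2$ does not depend on $t$. Hence $[P_kf',P_kh']=[P_kf,P_kh]$ and $|\Theta_kf'|^2-|\Theta_kh'|^2=\re(\Theta_kx\,\overline{\Theta_ky})$. Also,
$$\rho_k^w(f')^2+\rho_k^w(h')^2\leq\tfrac12\big(t\rho_k^w(x)+t^{-1}\rho_k^w(y)\big)^2.$$
Apply \eqref{E:LS} to $f'$ and $h'$ and take the infimum over $t$.
\end{proof}

The new error involves $f-h$ far from $k$, where the best phase may be different. We control it by following the phases along paths. For each $n\in\Z^N$ fix a path $0=n(0)\sim n(1)\sim\dots\sim n(|n|)=n$, and note that $|n-n(i)|\leq|n|$. Let
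$$C_N=\sum_{n\in\Z^N}\frac{1+2|n|}{(1+|n|)^{N+2}}<\infty.$$

\begin{lem}\label{L:chain}
Let $f,h\in H$ and $0<\tau\leq1$. For each $k$, choose a unimodular $\lambda_k$ which minimizes $e_k=\|P_k(f-\lambda_kh)\|$, and let $t_k=\rho_k^w(f-\lambda_kh)$. Then
\begin{gather}
|\lambda_k-\lambda_l|\,\|f_k\|\leq e_k+e_l\qquad\textrm{whenever }k\sim l,\label{E:neighbor}\\
\tau\Big(\sum_kt_k^2\Big)^{1/2}\leq C_N\big(D(f,h)+E_\tau(f)\big).\label{E:tails}
\end{gather}
\end{lem}
\begin{proof}
If $k\sim l$, then $\|\overline{\lambda_k}f_k-h_k\|\leq e_k$ and $\|\overline{\lambda_l}f_k-h_k\|\leq e_l$. This gives \eqref{E:neighbor}. Let $s_k=(\tau\rho_k^v(f)-\|f_k\|)_+$. As $\tau\rho_k^v(f)\leq\|f_k\|+s_k$, we obtain
$$\tau\rho_k^v(f)|\lambda_k-\lambda_l|\leq e_k+e_l+2s_k\qquad\textrm{whenever }k\sim l.$$
Now let $k,n\in\Z^N$. For every $i$ we have $\|f_{k+n}\|\leq v(n)\rho^v_{k+n(i)}(f)$. Therefore
\begin{align*}
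\tau\|f_{k+n}-\lambda_kh_{k+n}\|&\leq e_{k+n}+\tau|\lambda_k-\lambda_{k+n}|\,\|f_{k+n}\|\\
&\leq e_{k+n}+v(n)\sum_{i<|n|}\big(e_{k+n(i)}+e_{k+n(i+1)}+2s_{k+n(i)}\big).
\end{align*}
As a function of $k$, the right side has $\ell_2$-norm at most $v(n)(1+2|n|)(D(f,h)+E_\tau(f))$. Since $t_k\leq\sum_n\|f_{k+n}-\lambda_kh_{k+n}\|/w(n)$, the triangle inequality in $\ell_2$ gives \eqref{E:tails}.
\end{proof}

We can now prove the general perturbation theorem.

\begin{thm}\label{T:abstract}
Let $c=(8C_N)^{-2}$, $0<\tau\leq1$, and $K,B\geq1$. Suppose that $\Theta$ has local bound $B$ and is $(K,c\tau^2)$-locally stable. If $\Psi$ is an $\vp$-perturbation of $\Theta$ with $\vp\leq c\tau/(KB)$, then for all $f,h\in H$,
$$D(f,h)\leq8KB\big\||\Psi f|-|\Psi h|\big\|+3E_\tau(f)\quad\textrm{and}\quad\big\||\Psi f|-|\Psi h|\big\|\leq2BD(f,h)+E_\tau(f).$$
\end{thm}
\begin{proof}
We keep the notation $\lambda_k,e_k,t_k,s_k$ of Lemma \ref{L:chain} and its proof. Let $\Delta_k=\||\Psi_kf|-|\Psi_kh|\|$. We have
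$$\Delta_k\leq\|\Psi_k(f-\lambda_kh)\|\leq Be_k+c\tau t_k,$$
so the second inequality follows from \eqref{E:tails} and $cC_N\leq1$.

For the first inequality we may assume that $B=1$, by replacing $\Theta,\Psi,K,\vp$ with $\Theta/B$, $\Psi/B$, $KB^2$, $\vp/B$. Let $\kappa=(8C_N)^{-1}\leq1/8$, so that $\vp\leq K\vp\leq\kappa^2\tau$. We claim that
\begin{equation}\label{E:claim}
e_k\leq4K\Delta_k+4\kappa\tau t_k+s_k\qquad\textrm{for all }k\in\Z^N.
\end{equation}
Fix $k$ and put
$$x=f+\lambda_kh,\qquad y=f-\lambda_kh,\qquad M=\|P_kx\|,\qquad X=2\rho_k^v(f)+t_k.$$
By the choice of $\lambda_k$ we have $\langle P_kf,\lambda_kP_kh\rangle\geq0$. Thus $M\geq e_k$, $M\geq\|f_k\|$, and $[P_kf,P_kh]=e_kM$ by \eqref{E:bracket}. Also $\rho_k^w(y)=t_k\leq X$, and $\rho_k^w(x)\leq X$ because $x=2f-y$.

Suppose first that $M\leq\kappa\tau X$. As $\tau\rho_k^v(f)\leq\|f_k\|+s_k\leq M+s_k$, we get $M\leq2\kappa M+2\kappa s_k+\kappa\tau t_k$. Hence $e_k\leq M\leq s_k+2\kappa\tau t_k$, and \eqref{E:claim} holds.

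Suppose now that $M>\kappa\tau X$. We have $\|\Theta_kx\|\leq M$ and $\|\Theta_ky\|\leq e_k$, and passing from $\Theta$ to $\Psi$ changes these two functions by at most $\vp X$ and $\vp t_k$ in norm. By Cauchy--Schwarz,
$$\big\|\re(\Theta_kx\,\overline{\Theta_ky})\big\|_{L_1}\leq\big\||\Psi_kf|^2-|\Psi_kh|^2\big\|_{L_1}+\vp Mt_k+\vp Xe_k+\vp^2Xt_k.$$
As $|\Psi_kf|+|\Psi_kh|\leq|\Psi_kx|+|\Psi_ky|$, we also have
$$\big\||\Psi_kf|^2-|\Psi_kh|^2\big\|_{L_1}\leq\Delta_k\big(\|\Psi_kx\|+\|\Psi_ky\|\big)\leq2\Delta_k(M+\vp X).$$
We apply Lemma \ref{L:scale} to $f$ and $\lambda_kh$, divide by $M$, and use $X/M<(\kappa\tau)^{-1}$ to obtain
\begin{align*}
e_k&\leq2K\Delta_k\Big(1+\frac{\vp X}{M}\Big)+K\vp t_k+\frac{K\vp X}{M}e_k+\frac{K\vp^2X}{M}t_k+\frac{2\kappa^2\tau^2X}{M}t_k\\
&\leq2(1+\kappa)K\Delta_k+\kappa e_k+(\kappa^2+\kappa^3+2\kappa)\tau t_k.
\end{align*}
As $\kappa\leq1/8$, this gives \eqref{E:claim}.

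Taking $\ell_2$-norms in \eqref{E:claim} and using \eqref{E:tails} gives
$$D(f,h)\leq4K\big\||\Psi f|-|\Psi h|\big\|+\tfrac12\big(D(f,h)+E_\tau(f)\big)+E_\tau(f).$$
Since $D(f,h)\leq3^{N/2}\|f-h\|$ is finite, we may rearrange this to finish the proof.
\end{proof}

\section{Perturbations of windows}\label{S:W}

We return to $H=L_2(\R^d)$, with $N=2d$ and $\Omega_k=Q_k$. Constants may depend on $d$ and $v$ and may change from line to line. For $R\geq0$ we write $w(R)$ for the value of $w$ at $|z|=R$.

We use the following standard facts from \cite{G}. The map $V_\varphi$ is an isometry, $f=\int V_\varphi f(z)\pi(z)\varphi\,dz$, and $\pi(z)\pi(z')$ is a unimodular multiple of $\pi(z+z')$. Also,
\begin{equation}\label{E:kernel}
|\langle\pi(z)\varphi,\pi(z')\varphi\rangle|=e^{-\pi|z-z'|_2^2/2}.
\end{equation}
To $z=(x,\omega)$ we associate $\zeta=\sqrt\pi(x-i\omega)\in\C^d$. Then
$$V_\varphi f(z)=e^{-\pi ix\cdot\omega}e^{-|\zeta|_2^2/2}F(\zeta),$$
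where the entire function $F$ is the Bargmann transform of $f$. The Hermite functions $(\varphi_\gamma)$ form an orthonormal basis and have Bargmann transforms $\zeta^\gamma/\sqrt{\gamma!}$.

A polynomial window $g$ is a finite sum of multiples of Hermite functions. So there is a polynomial $q\neq0$ with $\langle f,g\rangle=q(\partial)F(0)$ for all $f$. The Bargmann transform of $\pi(z)^*f$ is a unimodular multiple of $\alpha\mapsto e^{-|\zeta|_2^2/2-\bar\zeta\cdot\alpha}F(\zeta+\alpha)$, as the two entire functions have the same modulus. Hence
\begin{equation}\label{E:poly}
|V_gf(z)|=e^{-|\zeta|_2^2/2}|F_q(\zeta,\bar\zeta)|,\quad\textrm{where}\quad F_q(\zeta,\xi)=q(\partial_\alpha)\big(e^{-\xi\cdot\alpha}F(\zeta+\alpha)\big)\big|_{\alpha=0}.
\end{equation}
Cauchy's estimates for the Bargmann transform of $\pi(z)^*f$ give
\begin{equation}\label{E:cauchy}
|V_gf(z)|\leq C_g\|V_\varphi f\|_{L_2(z+Q_0)}.
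\end{equation}
In particular, $V_g$ has a local bound. Taking $g=\varphi$ in \eqref{E:cauchy} gives
\begin{equation}\label{E:growth}
|V_\varphi f(z+z')|\leq Cw(z')\rho_k^w(f)\qquad\textrm{for all }z\in Q_k\textrm{ and }z'\in\R^N.
\end{equation}
By \eqref{E:growth} and Montel's theorem, a sequence which is bounded in the norm $\rho_0^w$ has a subsequence whose Bargmann transforms converge locally uniformly to an entire function $F$ with
\begin{equation}\label{E:class}
|F(\zeta)|\leq Ce^{|\zeta|_2^2/2+C|\zeta|_2}.
\end{equation}
Such a limit need not come from $L_2(\R^d)$, or even from a tempered distribution. The usual uniqueness proof divides by the ambiguity function $V_gg$ away from its null set of zeros, and it does not apply to these limits. We use a positivity argument instead. Its first step is in the spirit of classical results on polyanalytic functions of equal modulus \cite{Bk}.

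\begin{lem}\label{L:unique}
Let $q\neq0$ be a polynomial on $\C^d$, and let $F$ and $G$ be entire functions satisfying \eqref{E:class}. If $|F_q(\zeta,\bar\zeta)|=|G_q(\zeta,\bar\zeta)|$ on a nonempty open set, then $G=\lambda F$ for some $|\lambda|=1$.
\end{lem}
\begin{proof}
It suffices to prove that $|F|=|G|$, and by symmetry we may assume that $F\neq0$. For an entire function $\Phi$, let $\Phi^*$ be obtained by conjugating its Taylor coefficients. An entire function of $(\zeta,\xi)$ which vanishes at $(\zeta,\bar\zeta)$ for an open set of $\zeta$ is zero. Thus
\begin{equation}\label{E:polar}
F_q(\zeta,\xi)F_q^*(\xi,\zeta)=G_q(\zeta,\xi)G_q^*(\xi,\zeta)\qquad\textrm{for all }\zeta,\xi\in\C^d.
\end{equation}
Let $u(\zeta)=e^{-|\zeta|_2^2}(|F(\zeta)|^2-|G(\zeta)|^2)$.

We first find a polynomial $R$ in $\zeta$ and $\bar\zeta$ with $Ru\geq0$. Let $q$ have degree $n$ and leading homogeneous part $q_n$. Then $F_q(\zeta,\xi)$ is a polynomial in $\xi$ of degree at most $n$, and its part of degree $n$ is $q_n(-\xi)F(\zeta)$. Choose $\xi_0$ with $q_n(-\xi_0)\neq0$, and choose $\xi_j$ with $|\xi_j-j\xi_0|_2\leq1$ and $F^*(\xi_j)\neq0$. Then
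$$j^{-n}F_q(\zeta,\xi_j)\to q_n(-\xi_0)F(\zeta)\qquad\textrm{and}\qquad j^{-n}G_q(\zeta,\xi_j)\to q_n(-\xi_0)G(\zeta).$$
Each $(F_q^*(\xi_j,\cdot),G_q^*(\xi_j,\cdot))$ is a nonzero pair of polynomials of degree at most $n$. After normalizing these pairs and passing to a subsequence, they converge to a nonzero pair $(p_1,p_2)$. By \eqref{E:polar} we have $p_1F=p_2G$. Hence $R=|p_2|^2-|p_1|^2$ satisfies $Ru\geq0$. If $R$ is identically zero, then $|F|=|G|$ and we are done. It therefore suffices to show that $Ru=0$.

We next find a differential equation for $u$. Let $U(\zeta,\xi)=e^{-\zeta\cdot\xi}F(\zeta)F^*(\xi)$. By \eqref{E:poly} and the Leibniz rule,
\begin{align*}
e^{-\zeta\cdot\xi}F_q(\zeta,\xi)F_q^*(\xi,\zeta)&=q(\partial_\alpha)q^*(\partial_\beta)\big(e^{\alpha\cdot\beta}U(\zeta+\alpha,\xi+\beta)\big)\big|_{\alpha=\beta=0}\\
&=\sum_\gamma\frac1{\gamma!}(\partial^\gamma q)(\partial_\zeta)\,(\partial^\gamma q^*)(\partial_\xi)\,U(\zeta,\xi).
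\end{align*}
The same holds for $G$. Setting $\xi=\bar\zeta$ and using \eqref{E:polar} gives $Lu=0$, where
$$L=\sum_\gamma\frac1{\gamma!}(\partial^\gamma q)(\partial_\zeta)\,(\partial^\gamma q^*)(\partial_{\bar\zeta}).$$
The operator $L$ has constant coefficients, and it multiplies the real exponential $e^{\alpha\cdot\zeta+\bar\alpha\cdot\bar\zeta}$ by $\sum_\gamma|\partial^\gamma q(\alpha)|^2/\gamma!$. Some $\partial^\gamma q$ is a nonzero constant. So in real coordinates $y\in\R^N$ we have $L=\ell(\nabla)$, where $\ell$ is a real polynomial with $\inf_{\R^N}\ell>0$.

If $p$ is a polynomial and $u'$ is a derivative of $u$, then $L(pu')$ is a sum of terms of the same form with polynomials of smaller degree. Hence $L^m(Ru)=0$ for any fixed $m>\deg R$. By \eqref{E:class} there is $s>1$ with $Ru\leq Ce^{(s-1)|y|_2}$. For $T\geq1$ let $\phi(y)=s(T^2+|y|_2^2)^{1/2}$. The gradient of $\phi$ is bounded by $s$, and each higher derivative is $O(1/T)$ uniformly on $\R^N$. Thus for large $T$,
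$$\ell(-\nabla)^me^{-\phi}=\big(\ell(\nabla\phi)^m+O(1/T)\big)e^{-\phi}>0\qquad\textrm{on }\R^N.$$
Every derivative of $e^{-\phi}$ is $O(e^{-s|y|_2})$. So we may test the equation $L^m(Ru)=0$ against smooth cutoffs of $e^{-\phi}$ and use dominated convergence to get
$$\int Ru\cdot\ell(-\nabla)^me^{-\phi}\,dy=0.$$
As $Ru\geq0$, it follows that $Ru=0$.
\end{proof}

\begin{prop}\label{P:poly}
If $g$ is a polynomial window and $\delta>0$, then $V_g$ is $(K,\delta)$-locally stable for some $K$.
\end{prop}
\begin{proof}
Replacing $f$ with $\pi(k)^*f$ translates $V_gf$ and $V_\varphi f$ and multiplies them by a unimodular function which does not depend on $f$. So it suffices to prove \eqref{E:LS} for $k=0$. If this fails for every $K$, then there are $f^n,h^n$ with $\rho_0^w(f^n)^2+\rho_0^w(h^n)^2=1$ and
$$[P_0f^n,P_0h^n]>n\big\||V_gf^n|^2-|V_gh^n|^2\big\|_{L_1(Q_0)}+\delta.$$
The left side is bounded, so the $L_1$-norms tend to zero. Along a subsequence, the Bargmann transforms of $f^n$ and $h^n$ converge locally uniformly, with all their derivatives, to entire functions $F$ and $G$ satisfying \eqref{E:class}. By \eqref{E:poly} and Lemma \ref{L:unique}, $G=\lambda F$ with $|\lambda|=1$. Hence $[P_0f^n,P_0h^n]\to0$ along the subsequence, which is a contradiction.
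\end{proof}

\begin{lem}\label{L:windows}
The polynomial windows are dense in $\cW$, and $z\mapsto\pi(z)g$ is continuous into $\cW$ for each $g\in\cW$. Furthermore, there is $C$ such that
\begin{equation}\label{E:change}
|\langle f,\pi(z)g\rangle|\leq C\|g\|_\cW\,\rho_k^w(f)\qquad\textrm{for all }g\in\cW,\ f\in L_2(\R^d),\ z\in Q_k.
\end{equation}
\end{lem}
\begin{proof}
The inversion formula for $g$ gives $|\langle f,\pi(z)g\rangle|\leq\int|V_\varphi g(z')||V_\varphi f(z+z')|\,dz'$, so \eqref{E:change} follows from \eqref{E:growth}. The operator $\pi(z)$ translates and modulates $V_\varphi g$, and these operations are strongly continuous on $L_1(w)$. This gives the continuity, as well as $\|\pi(z)g\|_\cW\leq w(z)\|g\|_\cW$.

It follows that $g=\int V_\varphi g(z)\pi(z)\varphi\,dz$ is a Bochner integral in $\cW$. So it remains to approximate $\pi(z)\varphi$ by polynomial windows. We have
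$$|V_\varphi\varphi_\gamma(z)|=\frac{|\zeta^\gamma|}{\sqrt{\gamma!}}e^{-|\zeta|_2^2/2}\leq2^{(\gamma_1+\dots+\gamma_d)/2}e^{-|\zeta|_2^2/4}.$$
Thus $\|\varphi_\gamma\|_\cW\leq C2^{(\gamma_1+\dots+\gamma_d)/2}$, while the Hermite coefficients of $\pi(z)\varphi$ are at most $|\zeta^\gamma|/\sqrt{\gamma!}$ in modulus. Hence the Hermite series of $\pi(z)\varphi$ converges absolutely in $\cW$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:window}]
Let $g^0$ be a polynomial window. By \eqref{E:cauchy} and Proposition \ref{P:poly}, $\Theta=V_{g^0}$ satisfies the hypotheses of Theorem \ref{T:abstract} for some $K,B\geq1$. By \eqref{E:change} there is $r(g^0)>0$ such that $\Psi$ is a $c\tau/(KB)$-perturbation of $\Theta$ whenever $\|g_z-g^0\|_\cW\leq r(g^0)$ for all $z$. Theorem \ref{T:abstract} then gives both inequalities with $C=8KB$.

Let $\cG_\tau$ be the union, over all polynomial windows $g^0$, of the open balls with center $g^0$ and radius $r(g^0)$. This set is open, and it is dense by Lemma \ref{L:windows}. For $g$ in one of these balls we take $\vp=r(g^0)-\|g-g^0\|_\cW$.
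\end{proof}

For the Gaussian we replace compactness with a quantitative analytic continuation of $F(\zeta)F^*(\xi)$ from the set $\xi=\bar\zeta$. This idea is also used in \cite{GR3}.

\begin{proof}[Proof of Theorem \ref{T:gauss}(1)]
We may assume that $\eta\leq1$. Then $\nu(Q_k)\leq2^N$, so by \eqref{E:cauchy} the map $V_\varphi:L_2(\R^d)\to L_2(\nu)$ has a local bound which does not depend on $\eta$. Let $0<\delta<1$. We will show that this map is $(C_\theta\delta^{-\theta/2},\delta)$-locally stable, provided in the discrete case that $\eta\leq c_\theta'/\log(2/\delta)$. The result then follows from Theorem \ref{T:abstract} with $\delta=c\tau^2$.

After translating $\nu$ we may assume that $k=0$. Let $\rho_0^w(f)^2+\rho_0^w(h)^2=1$, and let $F$ and $G$ be the Bargmann transforms of $f$ and $h$. For $z=(x,\omega)\in\C^N$ put $\zeta=\sqrt\pi(x-i\omega)$, $\xi=\sqrt\pi(x+i\omega)$, and
$$Z(z)=F(\zeta)F^*(\xi)-G(\zeta)G^*(\xi).$$
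Then $Z$ is entire, and $Z=e^{\pi|z|_2^2}(|V_\varphi f|^2-|V_\varphi h|^2)$ on $\R^N$. An operator of rank two has trace norm at most $\sqrt2$ times the $L_2$-norm of its kernel. Hence $[P_0f,P_0h]\leq C\sup_Y|Z|$ for a fixed ball $Y\subseteq\C^N$ which is centered at $0$ and contains $Q_0$. By \eqref{E:growth}, $Z$ is bounded on each compact set independently of $f$ and $h$. So for every $R>1$, its Taylor polynomial $Z_n$ of degree less than $n$ satisfies $\sup_Y|Z-Z_n|\leq C_RR^{-n}$.

We claim that there is $C_0\geq2$ such that every polynomial $p$ of degree less than $n$ satisfies
\begin{equation}\label{E:interp}
\sup_Y|p|\leq C_0^n\int_{Q_0}|p|\,d\nu,
\end{equation}
provided in the discrete case that $\eta\leq1/(4n)$. On each axis, divide $[-\frac12,\frac12)$ into $2n$ equal intervals and choose a node in every second interval. The $i$th and $j$th nodes are at least $|i-j|/(2n)$ apart. So on a fixed disc, the $i$th Lagrange polynomial is bounded by $(Cn)^{n-1}/((i-1)!(n-i)!)\leq C_1^n$. Thus $\sup_Y|p|$ is at most $C_1^{nN}$ times the sum of $|p|$ over the product grid. Now choose the nodes independently, according to the normalized restrictions of the one dimensional factors of $\nu$. Each interval has measure at least $1/(4n)$, so the expected sum is at most $(4n)^N\int_{Q_0}|p|\,d\nu$. This proves \eqref{E:interp}.

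Applying \eqref{E:interp} to $Z_n$, with $R=C_0^{1+2/\theta}$, gives
$$[P_0f,P_0h]\leq CC_0^n\big\||V_\varphi f|^2-|V_\varphi h|^2\big\|_{L_1(Q_0,\nu)}+C_\theta'C_0^{-2n/\theta}.$$
Let $n\geq1$ be the least integer for which the last term is at most $\delta$. Then $CC_0^n\leq C_\theta\delta^{-\theta/2}$ and $n\leq C_\theta\log(2/\delta)$, as required.
\end{proof}

\section{Stability comparisons}\label{S:C}

We now compare $D$ with $D_\cA$. The first lemma turns a competing signal $h$ into a function on $\Z^N$, and the second goes in the other direction.

\begin{lem}\label{L:phases}
For all $f,h\in L_2(\R^d)$ there is a unimodular $u:\Z^N\to\C$ such that $\cE(u)\leq4\cdot3^ND(f,h)^2$ and $D_\cA(f,h)\leq D(f,h)+2\Var_\cA(u)^{1/2}$ for every $\cA$.
\end{lem}
\begin{proof}
Let $u_k=\overline{\lambda_k}$, with $\lambda_k$ as in Lemma \ref{L:chain}. The bound on $\cE(u)$ follows from \eqref{E:neighbor}. For $A\in\cA$, let $c_A$ attain the minimum in the definition of $\Var_\cA(u)$, and let $c_A'$ be a unimodular scalar nearest to $c_A$. Then $|u_k-c_A'|\leq2|u_k-c_A|$. Hence $\|h_k-c_A'f_k\|\leq e_k+2|u_k-c_A|\|f_k\|$ for $k\in A$, and we take $\ell_2$-norms.
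\end{proof}

\begin{lem}\label{L:mult}
For each $f\in L_2(\R^d)$ and each bounded $u:\Z^N\to\R$ there is $y\in L_2(\R^d)$ such that
\begin{equation}\label{E:mult}
r_k:=\|P_k(y-u_kf)\|\leq C\sum_{n\in\Z^N}e^{-|n|^2}|u_{k+n}-u_k|\,\|f_{k+n}\|\qquad\textrm{for all }k.
\end{equation}
\end{lem}
\begin{proof}
Regard $u$ as a function on $\R^N$ which is constant on each cube, and let $y=V_\varphi^*(uV_\varphi f)$. Then $V_\varphi(y-u_kf)=V_\varphi V_\varphi^*((u-u_k)V_\varphi f)$. By \eqref{E:kernel}, the kernel of $V_\varphi V_\varphi^*$ is bounded by $Ce^{-|n|^2}$ between the patch around $k$ and the cube $Q_{k+n}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:poincare}]
As $E_\tau(f)=0$, Theorem \ref{T:window} shows that $\||\Psi f|-|\Psi h|\|$ is comparable to $D(f,h)$ for all $h$. If $|\Psi f|=|\Psi h|$, then $D(f,h)=0$. For $f=0$ this gives $h=0$. Otherwise every $f_k$ is nonzero, so all the $\lambda_k$ agree by \eqref{E:neighbor}. This proves uniqueness. The upper bound on $S(f,\cA)$ follows from Lemma \ref{L:phases}.

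For the lower bound, suppose that $S=S(f,\cA)$ is finite. Both $\Var_\cA$ and $\cE$ are additive over real and imaginary parts, so it suffices to consider a bounded real $u$. Let $y$ and $r=(r_k)$ be given by Lemma \ref{L:mult}. As $f$ is $\tau$-moderate,
$$|u_{k+n}-u_k|\,\|f_{k+n}\|\leq\tau^{-1}v(n)\sum_{i<|n|}\|f_{k+n(i)}\|\,|u_{k+n(i)}-u_{k+n(i+1)}|.$$
Thus \eqref{E:mult} gives $\|r\|_{\ell_2}\leq C\tau^{-1}\cE(u)^{1/2}$. For $t>0$ let $h=f+ity$, so that $\|P_k(h-(1+itu_k)f)\|=tr_k$. Since $1+itu_k=e^{itu_k}+O(t^2)$ uniformly in $k$, we have $D(f,h)\leq t\|r\|_{\ell_2}+O(t^2)$. By the triangle inequality we also have
$$D_\cA(f,h)\geq t\Var_\cA(u)^{1/2}-t\|r\|_{\ell_2}.$$
Now $D_\cA(f,h)\leq CS\,D(f,h)$. Dividing by $t$ and letting $t\to0$ gives $\Var_\cA(u)^{1/2}\leq(1+CS)\|r\|_{\ell_2}$. Hence $\cP(f,\cA)\leq C\tau^{-1}(1+S)$.
\end{proof}

We will need one more consequence of compactness. For all $R,\delta>0$ there is $C_{R,\delta}$ such that
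\begin{equation}\label{E:spread}
\sup_{|z-k|\leq R}|V_\varphi f(z)|\leq C_{R,\delta}\|f_k\|+\delta\rho_k^w(f)\qquad\textrm{for all }f\textrm{ and }k.
\end{equation}
Otherwise, after translating to $k=0$, Montel's theorem would give a nonzero entire function which vanishes on a cube.

\begin{proof}[Proof of Theorem \ref{T:generic}]
Let $\cG=\bigcap_{j\geq1}\cG_{1/j}$, which is a dense $G_\delta$ set containing the polynomial windows. Let $g\in\cG$. By Theorem \ref{T:window} and \eqref{E:small}, for any sequence $(h^n)$,
\begin{equation}\label{E:iff}
\big\||V_gf^n|-|V_gh^n|\big\|\to0\qquad\textrm{if and only if}\qquad D(f^n,h^n)\to0.
\end{equation}
We write $\mu$ for the probability measure $\mu_{f^n}$ and $\mu_k$ for $\mu(\{k\})$.

Assume (1). Apply Lemma \ref{L:phases} with $\cA=\{\Z^N\}$, and pass to the real or imaginary part. We obtain $c_1>0$ and, for each large $n$, a function $u:\Z^N\to[-1,1]$ with $\Var_\cA(u)\geq c_1$, where $\cE(u)\to0$ as $n\to\infty$. The level sets $A(t)=\{u>t\}$ satisfy
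\begin{align*}
\int_{-1}^1\mu(A(t))\mu(A(t)^c)\,dt&=\frac12\sum_{k,l}\mu_k\mu_l|u_k-u_l|\geq\frac14\sum_{k,l}\mu_k\mu_l|u_k-u_l|^2\geq\frac{c_1}2,\\
\int_{-1}^1\mu(\partial A(t))\,dt&\leq\sum_k\sum_{l\sim k}\mu_k|u_k-u_l|\leq3^{N/2}\cE(u)^{1/2}.
\end{align*}
So $\mu(A(t))\mu(A(t)^c)\geq c_1/8$ on a set of $t$ of measure at least $c_1/4$. For some such $t$ we have $\mu(\partial A(t))\leq Cc_1^{-1}\cE(u)^{1/2}$. This proves (2).

Assume (2). Let $u=1$ on $A_n$ and $u=-1$ on $A_n^c$, and let $h^n=y$ and $r$ be given by Lemma \ref{L:mult} for $f^n$. If $u_k\neq u_l$, then $l$ is within distance $|k-l|$ of $\partial A_n$. By \eqref{E:mult} and Cauchy--Schwarz, for every $R\geq1$,
$$\|r\|_{\ell_2}^2\leq C\sum_{k\in\partial A_n}\sum_{|l-k|\leq R}\mu_l+Ce^{-R^2/2}.$$
By \eqref{E:spread} and \eqref{E:small}, for every $\delta>0$ the double sum is at most $C'_{R,\delta}\,\mu(\partial A_n)+\delta$. Hence $\|r\|_{\ell_2}\to0$ as $n\to\infty$, and so $D(f^n,h^n)\to0$. For unimodular $\lambda$ we have $|1-\lambda|^2+|1+\lambda|^2=4$, and therefore
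$$\|h^n-\lambda f^n\|\geq\Big(\sum_k|u_k-\lambda|^2\mu_k\Big)^{1/2}-\|r\|_{\ell_2}\geq2\big(\mu(A_n)\mu(A_n^c)\big)^{1/2}-\|r\|_{\ell_2}.$$
Together with \eqref{E:iff}, this proves (1).
\end{proof}

Some restriction on the window is needed in Theorem \ref{T:generic}. When $a=0$, the space $\cW$ contains smooth compactly supported windows, and these do not do phase retrieval. For them a constant sequence can satisfy (1). It cannot satisfy (2), because $\partial A_n$ would have to meet a fixed finite set and every $f_k$ is nonzero.

We turn to the examples. We first show that the valleys of any signal can be filled in.

\begin{lem}\label{L:fill}
There are $\tau_0,C>0$ such that for all $f\in L_2(\R^d)$ and $0<\tau\leq\tau_0$, there is a $\tau$-moderate $\tilde f$ which satisfies, for all $k$,
$$2\tau\rho_k^v(f)\leq\|\tilde f_k\|\leq2\rho_k^v(f)\qquad\textrm{and}\qquad\sup_{Q_k}|V_\varphi(\tilde f-f)|\leq C\tau\rho_k^v(f).$$
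\end{lem}
\begin{proof}
Let $\rho_k=\rho_k^v(f)$, and note that $\rho_l\leq v(k-l)\rho_k$. By \eqref{E:kernel} and \eqref{E:small} there is $C_2\geq1$ such that whenever $|c_l|\leq\rho_l$, the series $\sum c_l\pi(l)\varphi$ converges in $L_2$ and its image under $V_\varphi$ is bounded by $C_2\rho_k$ on each $Q_k$. Choose an integer $m$ with
$$\sum_{n\in m\Z^N\setminus\{0\}}v(n)e^{-\pi|n|_2^2/2}\leq\tfrac12,$$
and let $\Lambda_1,\dots,\Lambda_J$ be the cosets of $m\Z^N$ in $\Z^N$. Let $0<t\leq1$ and $t_j=t(8C_2)^{-j}$.

We obtain $\tilde f$ from $f$ in $J$ steps. At step $j$ we add $t_j\sum_{k\in\Lambda_j}\sigma_k\rho_k\pi(k)\varphi$, where $\sigma_k$ is the phase at $k$ of the current transform, or $1$ if that value is zero. After this step the transform has modulus at least $t_j\rho_k/2$ at each $k\in\Lambda_j$. The later steps change it by at most $t_j\rho_k/7$. So by \eqref{E:cauchy}, $\|\tilde f_k\|\geq c_2t\rho_k$ for all $k$, where $c_2>0$ is a constant. The total change on $Q_k$ is at most $t\rho_k$, so $\|\tilde f_k\|\leq2\rho_k$ and hence $\rho_k^v(\tilde f)\leq2\rho_k$. It remains to take $t=2\tau/c_2$.
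\end{proof}

\begin{ex}\label{X:two}
Let $a>0$ and $\cA=\{\Z^N\}$. There are $\tau_0$-moderate signals $f^j$ for which $\cP(f^j,\cA)$ is finite and tends to infinity.
\end{ex}
\begin{proof}
Let $k=(2j,0,\dots,0)$ with $j$ large, and apply Lemma \ref{L:fill} to $\varphi+\pi(k)\varphi$ to get $f^j$. Then $\|f^j_l\|$ is comparable to $1/v(l)+1/v(l-k)$, uniformly in $j$ and $l$. The indicator $u$ of $\{l:l_1\leq j\}$ has $\Var_\cA(u)$ bounded below and $\cE(u)\to0$. So $\cP(f^j,\cA)\to\infty$.

For fixed $j$, $\|f^j_l\|$ is comparable to $1/v(l)$. Assign to each $l\neq0$ a parent, which is a neighbor of norm $|l|-1$, and let $l^{(i)}$ be the $i$th ancestor of $l$. For any $u$,
$$\frac{|u_l-u_0|}{v(l)}\leq\sum_{i<|l|}e^{-ai}\,\frac{|u_{l^{(i)}}-u_{l^{(i+1)}}|}{v(l^{(i)})}.$$
Each point is the $i$th ancestor of at most $(2i+1)^N$ points. Taking $\ell_2$-norms gives
$$\Var_\cA(u)^{1/2}\leq C(j)\sum_{i\geq0}e^{-ai}(2i+1)^{N/2}\,\cE(u)^{1/2}.$$
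Thus $\cP(f^j,\cA)<\infty$.
\end{proof}

Finally, we show that a small perturbation can turn a deep valley into an exact separation.

\begin{lem}\label{L:cut}
Let $k\in\Z^N$, $R>0$, and $0<\gamma\leq\frac12$. Suppose that $y\neq0$ satisfies $|V_\varphi y|\leq\gamma\rho_k^w(y)$ on the ball $U=\{z:|z-k|_2\leq R\}$. Then $x=\pi(k)\varphi$ and $y$ are linearly independent, and there is a $Cw(R)(\gamma+e^{-\pi R^2/2})$-perturbation $\Psi$ of $V_\varphi$ with $|\Psi(y+tx)|=|\Psi(y-tx)|$ for all scalars $t$.
\end{lem}
\begin{proof}
We may assume that $\rho_k^w(y)=1$. Let $f=\alpha x+\beta y$. Evaluating $V_\varphi f$ at $k$ gives $|\alpha|\leq C\rho_k^w(f)+|\beta|/2$. As $\rho_k^w(x)\leq1$, we also have $|\beta|\leq\rho_k^w(f)+|\alpha|$. Hence $|\alpha|,|\beta|\leq C\rho_k^w(f)$, which gives the independence. By the Hahn--Banach theorem, $\alpha$ and $\beta$ extend to linear functionals on $L_2(\R^d)$ with the same bounds. Let
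$$\Psi f=V_\varphi f-\alpha(f)1_{U^c}V_\varphi x-\beta(f)1_UV_\varphi y.$$
Then $\Psi x$ is supported on $U$ and $\Psi y$ is supported on $U^c$, which gives the equality of the magnitudes. Since $\rho_k^w(f)\leq w(k-l)\rho_l^w(f)$ for all $l$, the map $\Psi$ is an $\vp$-perturbation of $V_\varphi$ with
$$\vp\leq C\Big(\sup_{s\geq R}w(s)e^{-\pi s^2/2}+\gamma w(R)\Big)\leq Cw(R)\big(e^{-\pi R^2/2}+\gamma\big).$$
The last step uses $w(s)\leq w(R)w(s-R)$ and $s^2\geq R^2+(s-R)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gauss}(2) and (3)]
For (2), let $\tau$ be small, define $R$ by $e^{-\pi R^2/2}=\tau$, and let $z_0=(2R,0,\dots,0)$. Apply Lemma \ref{L:fill} to $\varphi+\pi(z_0)\varphi$ to get a $\tau$-moderate $f$, and let $y=f-\varphi$. Then $|V_\varphi y|\leq C\tau$ on $\{|z|_2\leq R\}$. Also $|V_\varphi y(z_0)|\geq\frac12$, so $\rho_0^w(y)\geq1/(Cw(2R))$ by \eqref{E:growth}. We have $w(2R)\leq e^{C\sqrt{\log(1/\tau)}}$. Thus for small $\tau$, Lemma \ref{L:cut} applies with $k=0$ and $\gamma=C\tau w(2R)$, and it gives a perturbation of size at most
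$$C\tau w(R)w(2R)\leq\tau^{1-\theta}.$$
The linearly independent signals $f=y+\varphi$ and $y-\varphi$ have the same magnitudes.

For (3), choose first $R$ and then $\gamma$ so that the size of the perturbation in Lemma \ref{L:cut} is less than $\vp$. By the hypothesis and \eqref{E:spread}, there is $k$ with $\sup_{|z-k|_2\leq R}|V_\varphi f(z)|<\gamma\rho_k^w(f)$. For small $t>0$, the same inequality holds for $y=f-t\pi(k)\varphi$. Lemma \ref{L:cut} then gives an $\vp$-perturbation under which the linearly independent signals $f$ and $f-2t\pi(k)\varphi$ have the same magnitudes.
\end{proof}

\end{document}
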